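# Kernel estimation for 2-mixing data: a short proof by level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the bound of Johannes and Subba Rao for the mean squared error of a kernel density estimator under 2-mixing. By convexity it suffices to count the visits of the process to a single set, and for such counts the definition of mixing applies directly. The proof needs neither a covariance inequality nor a cut-off between short and long lags, and it improves the exponent for intermediate mixing sizes.

At mixing size one our bound contains a logarithm, and we show by example that the original statement, which has none, is false there. We also obtain the corresponding bounds for regression and panel time series.

*Keywords:* Density estimation, 2-mixing, level sets, nonparametric regression, panel time series.

## 1 Introduction

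Kernel methods have been applied to time series for more than fifty years, an early reference being Rosenblatt (1970). The variance of a kernel estimator involves only pairs of observations, so it is natural to restrict only the dependence within pairs. This is the 2-mixing condition. Bosq (1998, Chapter 2) showed that the rate for independent data is retained if the 2-mixing size is large enough. Johannes and Subba Rao (2007), henceforth JS, bound the mean squared error (MSE) for every size. This is their main result, Theorem 3.2, and they go on to adapt it to regression and to panels. A later version appeared as Johannes and Subba Rao (2011); our statement numbers and comments refer only to the 2007 preprint.

The proofs we know follow Bosq; see Daayeb et al. (2025) for a recent instance. Each covariance is bounded twice, once through an $L^{p}$ norm of the kernel and once by the Ibragimov–Billingsley covariance inequality (Hall and Heyde, 1980, Theorem A.5). The lags are then divided at a cut-off, which is tuned to the bandwidth.

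We instead remove the kernel before looking at any covariance. A function with values in $[0,1]$ is an average of indicators, and the variance is convex. Hence a variance bound for indicators which is concave in the measure of the set holds, with the same constant, for all such functions. For indicators the covariances are exactly the quantities that the mixing condition controls. From the earlier proof we retain the standard bias estimate and one use of Hölder's inequality.

Reduction to indicators is a classical device. It underlies the restricted type estimates of Stein and Weiss (1959) and the covariance inequality of Rio (1993). Closer to our setting, Dedecker and Prieur (2005) and Dedecker and Merlevède (2017) treat kernels of bounded variation through indicators of half-lines. Our contribution is to apply it to the whole variance in the problem of JS, where it takes the place of the covariance inequality.

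In Section 3 we consider density estimation. We recover the bound of JS for every mixing size other than one, and disprove it at size one. In Section 4 we treat regression and panel time series together. The variance argument is given in the text, and the remaining proofs are in the appendix.

## 2 Notation

We use the same kernels and smoothness classes as JS.

**Definition 2.1.** A multiplicative kernel of order $r\in\mathbb N$ is a function $K(u)=\prod_{i=1}^d\ell(u_i)$, where $\ell$ is even, $x^r\ell(x)$ is integrable, $\int\ell=1$, and $\int x^j\ell(x)\,dx=0$ for $1\le j<r$. We put $K_b(u)=b^{-d}K(u/b)$. Bandwidths $b$ lie in $(0,1]$.

**Definition 2.2.** A function $g:\mathbb R^d\to\mathbb R$ belongs to $\mathfrak G^d_{s,\triangle}$ if it has partial derivatives of all orders less than $s$ and, for some $\delta>0$,
$$|g(z+u)-Q_z(u)|\le\triangle|u|^s\qquad(z\in\mathbb R^d,\ |u|<\delta).$$
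Here $Q_z$ consists of the terms of degree less than $s$ in the Taylor expansion of $g$ at $z$.

We write $\wedge$ and $\vee$ for minimum and maximum, $|A|$ for Lebesgue measure, and $(f\otimes g)(x,y)=f(x)g(y)$. The constants implied by $\lesssim$ depend only on the kernel and on the constants in the assumptions. For $w\ge0$ let
$$\theta(w)=1-\frac1{w\vee1},\qquad R_T(w)=\frac1T\sum_{k=1}^Tk^{-w}.$$
Then $R_T(w)\ge1/T$. The order of $R_T(w)$ is $T^{-(w\wedge1)}$ if $w\ne1$, and $T^{-1}\log T$ if $w=1$. With the convention $0^0=1$, we have for all $a\ge0$
$$\frac1T\sum_{k=1}^T(a\wedge k^{-w})\lesssim a^{\theta(w)}R_T(w).\tag{2.1}$$
This is trivial for $w\le1$. For $w>1$ the sum is at most $\int_0^\infty(a\wedge x^{-w})\,dx=\frac w{w-1}a^{1-1/w}$.

## 3 Kernel density estimation

Let $\{Z_t\}$ be a stationary time series in $\mathbb R^d$ with marginal density $f$. We study the estimator
$$\hat f(z)=\frac1T\sum_{t=1}^TK_b(Z_t-z).$$

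**Definition 3.1.** Let $\alpha(U,V)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(U)$ and $B\in\sigma(V)$. The series $\{Z_t\}$ is 2-mixing with size $\mathfrak v$ if $\alpha(Z_t,Z_\tau)\le C|t-\tau|^{-\mathfrak v}$ for some $C$ and all $t\neq\tau$.

**Assumption 3.1 (Densities and kernels).**

(i) The density $f$ is bounded.

(ii) For $k\ge1$ the pair $(Z_0,Z_k)$ has a density $f\otimes f+F_k$, and $\sup_k\|F_k\|_{p_F}<\infty$ for some $p_F\in(2,\infty]$. We put $q_F=1-2/p_F$.

(iii) The kernel $K$ is bounded and integrable.

Our bounds are expressed through the exponent
$$\kappa=1\wedge\big[(1+q_F)\,\theta(\mathfrak v)\big]\in[0,1].$$
We first consider averages $P_T\psi=T^{-1}\sum_{t=1}^T\psi(Z_t)$. This is the only step that involves the dependence.

**Proposition 3.1.** *Suppose $\{Z_t\}$ is 2-mixing with size $\mathfrak v$ and Assumption 3.1(i, ii) holds. Then for every integrable Borel function $\psi:\mathbb R^d\to[0,1]$,*
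$$\operatorname{var}(P_T\psi)\lesssim\Big(\int\psi\Big)^\kappa R_T(\mathfrak v).$$

**Proof.** First let $\psi=\mathbf 1_A$. Put $a=|A|\wedge1$ and
$$c_k=P(Z_0\in A,\,Z_k\in A)-P(Z_0\in A)^2.$$
Then $0\le c_0\le P(Z_0\in A)\lesssim a$. For $k\ge1$, Definition 3.1 says that $|c_k|\lesssim k^{-\mathfrak v}$, and Hölder's inequality gives $|c_k|=|\int_{A\times A}F_k|\lesssim|A|^{1+q_F}$. Hence by (2.1),
$$\operatorname{var}(P_T\mathbf 1_A)\le\frac2T\sum_{k=0}^T|c_k|\lesssim\frac aT+\frac1T\sum_{k=1}^T\big(a^{1+q_F}\wedge k^{-\mathfrak v}\big)\lesssim|A|^\kappa R_T(\mathfrak v).$$

In general $\psi=\int_0^1\mathbf 1_{A_y}\,dy$ with $A_y=\{\psi>y\}$, and $\int_0^1|A_y|\,dy=\int\psi$. The variance is convex and $x\mapsto x^\kappa$ is concave, so Jensen's inequality gives
$$\operatorname{var}(P_T\psi)\le\int_0^1\operatorname{var}(P_T\mathbf 1_{A_y})\,dy\lesssim R_T(\mathfrak v)\int_0^1|A_y|^\kappa\,dy\le R_T(\mathfrak v)\Big(\int\psi\Big)^\kappa.\qquad\square$$

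Applying this to the positive and negative parts of the kernel, and adding the bias, yields the main result.

**Theorem 3.2.** *Suppose $\{Z_t\}$ is 2-mixing with size $\mathfrak v$ and Assumption 3.1 holds. Let $K$ have order $r$, let $f\in\mathfrak G^d_{s,\triangle}$, and put $\rho=r\wedge s$. Then for all $z$, $b$ and $T$,*
$$\mathbb E|\hat f(z)-f(z)|^2\lesssim b^{2\rho}+b^{-d(2-\kappa)}R_T(\mathfrak v).\tag{3.1}$$
*In particular, if $\mathfrak v\ne1$, then*
$$\mathbb E|\hat f(z)-f(z)|^2\lesssim b^{2\rho}+b^{-d}T^{-1}+b^{-d(2+q_F(1-[\mathfrak v\vee1]))}\,T^{-[\mathfrak v\wedge1]}.\tag{3.2}$$
*If $\mathfrak v=1$, then (3.2) holds with its last term multiplied by $1+\log T$.*

Balancing the two terms of (3.1) gives the rate of convergence.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the bandwidth $b=R_T(\mathfrak v)^{1/(2\rho+d(2-\kappa))}$ gives*
$$\mathbb E|\hat f(z)-f(z)|^2\lesssim R_T(\mathfrak v)^{2\rho/(2\rho+d(2-\kappa))}.$$
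*For $\mathfrak v\ge1+1/q_F$ this is the usual rate $T^{-2\rho/(2\rho+d)}$.*

**Remark 3.1.** Without Assumption 3.1(ii) we still have $|c_k|\le P(Z_0\in A)\lesssim a$, so (3.1) holds with $q_F=0$. For $\mathfrak v\neq1$ this extends Proposition 3.1 of JS from the rectangular kernel to all bounded kernels.

### 3.1 A comparison with the earlier bound

The bound (3.2) is that of JS, Theorem 3.2, in the $d$-dimensional form treated in their appendix. For $1<\mathfrak v<1+1/q_F$ the power of $b$ in (3.1) is strictly better. This gain is also available from Bosq's method if the cut-off is optimised; here there is no parameter to choose.

JS state (3.2) for $\mathfrak v=1$ as well. Their proof bounds $\sum_{k\le T}k^{-\mathfrak v}$ by a multiple of $T^{1-\mathfrak v}$, which is incorrect at that size. The next result shows that the statement itself fails there.

**Proposition 3.4.** *Let $d=1$, $K=\mathbf 1_{[-1/2,1/2]}$ and $0<\mathfrak v\le2$. There is a stationary series, 2-mixing with size $\mathfrak v$, which has a smooth compactly supported density and satisfies Assumption 3.1 for every $p_F\in(2,\infty]$, such that*
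$$\operatorname{var}\hat f(0)\gtrsim\frac{b^{-2/(\mathfrak v\vee1)}R_T(\mathfrak v)}{(\log T)^{2/3}}$$
*along a sequence $b\to0$, with $T=\lceil b^{-6/(\mathfrak v\wedge1)}\rceil$.*

For $\mathfrak v=1$ and $\rho=2$ we have $b=T^{-1/6}$, the bandwidth recommended by JS. The right side of (3.2) is then $O(T^{-2/3})$, whereas the MSE is at least a constant times $T^{-2/3}(\log T)^{1/3}$.

Moreover, $2-\kappa=2/(\mathfrak v\vee1)$ when $q_F=1$ and $\mathfrak v\le2$. Thus for bounded joint densities the variance term in (3.1) is attained up to a logarithmic factor.

## 4 Nonparametric regression and panel time series

For $i=1,\dots,N$ let $\{(X_{t,i},Z_{t,i})\}_t$ be a stationary series in $\mathbb R^{1+d}$ with $\mathbb E[X_{t,i}\mid Z_{t,i}=z]=\varphi(z)$. Ordinary regression is the case $N=1$. Let $f_i$ be the density of $Z_{t,i}$ and let $g_i=\varphi f_i$. The estimator is $\hat\varphi=\sum_i\hat g_i/\sum_i\hat f_i$, where
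$$\hat g_i(z)=\frac1T\sum_{t=1}^TX_{t,i}K_{b_i}(Z_{t,i}-z),\qquad\hat f_i(z)=\frac1T\sum_{t=1}^TK_{b_i}(Z_{t,i}-z).$$

**Definition 4.1.** The panel is 2-mixing with sizes $\mathfrak v$ and $\mathfrak u$ if, for some $C$ and all $t\ne\tau$,
$$\alpha\big((X_{t,i},Z_{t,i}),(X_{\tau,j},Z_{\tau,j})\big)\le C|t-\tau|^{-w},$$
where $w=\mathfrak v$ if $i=j$ and $w=\mathfrak u$ otherwise.

**Assumption 4.1 (Densities, moments and kernels).** There are $p,p_F,p_G\in(2,\infty)$ such that the following hold uniformly in $i$, $j$ and $t\ne\tau$.

(i) The functions $f_i$ and $\mathbb E[|X_{t,i}|^p\mid Z_{t,i}=\cdot\,]f_i$ are bounded.

(ii) The pair $(Z_{t,i},Z_{\tau,j})$ has a density $f_{ij}^{t\tau}$, and $\|F\|_{p_F}$ and $\|G\|_{p_G}$ are bounded, where
$$F=f_{ij}^{t\tau}-f_i\otimes f_j,\qquad G=\mathbb E[X_{t,i}X_{\tau,j}\mid(Z_{t,i},Z_{\tau,j})=\cdot\,]\,f_{ij}^{t\tau}-g_i\otimes g_j.$$

(iii) $K\in L^1\cap L^p$.

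Put $q=1-2/p$ and $q_{FG}=1-2/(p_F\wedge p_G)$. In analogy with (3.1) define
$$\kappa_w=q\wedge\big[(q+q_{FG})\,\theta(qw)\big],\qquad V_w(b)=b^{-d(1+q-\kappa_w)}R_T(qw).$$

**Theorem 4.1.** *Suppose the panel is 2-mixing with sizes $\mathfrak v$ and $\mathfrak u$ and Assumption 4.1 holds. Let $K$ have order $r$, let $f_i,g_i\in\mathfrak G^d_{s_i,\triangle}$ and $\inf_if_i(z)>0$, and put $\rho_i=r\wedge s_i$. If*
$$E_T:=\frac1N\sum_{i=1}^N\Big\{b_i^{2\rho_i}+V_{\mathfrak u}(b_i)+\frac1NV_{\mathfrak v}(b_i)\Big\}\to0\qquad(T\to\infty),$$
*then $|\hat\varphi(z)-\varphi(z)|^2=O_P(E_T)$. For fixed $N$ the term $V_{\mathfrak u}$ may be deleted from $E_T$. The number $N$ may also vary with $T$, provided the $s_i$ are bounded and the radius $\delta$ of Definition 2.2 is common to all $i$.*

*Moreover, for $qw\ne1$,*
$$V_w(b)\lesssim b^{-d}T^{-1}+b^{-d(1+q+q_{FG}(1-[qw\vee1]))}\,T^{-[qw\wedge1]}.\tag{4.1}$$

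**Remark 4.1.** By (4.1) the theorem contains Theorems 4.3 and 5.1 of JS, in which $N$ is fixed, whenever $q\mathfrak v\ne1$. That the bound tends to zero is tacitly assumed there, in order to control the denominator. At $q\mathfrak v=1$ our bound has a logarithm, and again the statement without it is false.

**Proposition 4.2.** *Let $N=d=1$ and $K=\mathbf 1_{[-1/2,1/2]}$. There is a series satisfying the assumptions of Theorem 4.1 at $z=0$, with $p=4$, $\mathfrak v=2$, $\rho=2$ and $\varphi=0$, such that for $b=T^{-2/11}$ and some $c>0$,*
$$\limsup_{T\to\infty}P\big(|\hat\varphi(0)|^2\ge c\,T^{-8/11}\sqrt{\log T}\big)>0.$$

For these parameters the bound stated in JS is $O_P(T^{-8/11})$.

## 5 Discussion

We have seen that the variance of a kernel density estimator under 2-mixing is controlled by counts of visits to sets. The kernel enters only through $\|K\|_1$ and $\|K\|_\infty$, and the three regimes of JS are described by one exponent.

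In regression the hypothesis on $G$ concerns the responses and not their level sets. There we do use a covariance inequality, which is proved in the appendix.

Our examples concern the kernel estimator and are not minimax lower bounds. We have not determined whether $\kappa$ is optimal for $q_F<1$.

## A Appendix: Proofs

### A.1 Proofs: Nonparametric density estimation

We begin with the usual bias estimate.

**Lemma A.1.** *If $g\in\mathfrak G^d_{s,\triangle}$ is bounded, $K$ has order $r$ and $\rho=r\wedge s$, then $|\int K_b(x-z)g(x)\,dx-g(z)|\lesssim b^\rho$.*

**Proof.** The polynomial $Q_z$ is bounded by $\|g\|_\infty+\triangle\delta^s$ on $|u|<\delta$, so its coefficients are bounded uniformly in $z$. Let $Q$ be its part of degree less than $\rho$. Then $|g(z+u)-Q(u)|\lesssim|u|^\rho$ for all $u$. This follows from Definition 2.2 if $|u|<\delta$, and from the boundedness of $g$ otherwise. Since $\int K(u)Q(bu)\,du=g(z)$, the bias is $\lesssim b^\rho\int|u|^\rho|K(u)|\,du$. $\square$

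The constant is uniform over bounded ranges of $s$ and $\|g\|_\infty$, for given $\delta$ and $\triangle$.

**Proof of Theorem 3.2.** Let $K^\pm$ be the positive and negative parts of $K$, and put $\psi_\pm(x)=K^\pm((x-z)/b)/\|K\|_\infty$. These functions take values in $[0,1]$, their integrals are $\lesssim b^d$, and
$$\hat f(z)=b^{-d}\|K\|_\infty\,(P_T\psi_+-P_T\psi_-).$$
Proposition 3.1 gives $\operatorname{var}\hat f(z)\lesssim b^{-d(2-\kappa)}R_T(\mathfrak v)$. Together with Lemma A.1 this proves (3.1).

To compare exponents, note that for $q,c>0$ and $w\ge0$,
$$q\wedge\big[(q+c)\,\theta(w)\big]\ \ge\ q\wedge\big[c\,([w\vee1]-1)\big].\tag{A.1}$$
Indeed, both sides vanish for $w\le1$, both equal $q$ for $w\ge1+q/c$, and in between $(q+c)/w>c$. Taking $(q,c,w)=(1,q_F,\mathfrak v)$ and using $b\le1$ gives the remaining assertions. $\square$

### A.2 Proofs: Nonparametric regression and panel time series

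The following inequality is due to Davydov (1968), and the argument is essentially that of Rio (1993).

**Lemma A.2.** *If $p>2$ and $q=1-2/p$, then $|\operatorname{cov}(U,V)|\le\frac4q\,\alpha(U,V)^q\,\|U\|_p\|V\|_p$.*

**Proof.** We may assume that both norms equal one. Put $\alpha=\alpha(U,V)$, write $U=\int_0^\infty(\mathbf 1_{U>x}-\mathbf 1_{U<-x})\,dx$, and do the same for $V$. The covariance of two indicators is bounded in absolute value by the mean of either. Hence, by Markov's inequality,
$$|\operatorname{cov}(U,V)|\le4\int_0^\infty\!\!\int_0^\infty(\alpha\wedge x^{-p}\wedge y^{-p})\,dx\,dy=4\int_0^\alpha u^{-2/p}\,du=\frac4q\,\alpha^q.\qquad\square$$

**Proof of Theorem 4.1.** Put $\xi_{t,i}=X_{t,i}K_{b_i}(Z_{t,i}-z)$. Assumption 4.1(i, iii) gives $\|\xi_{t,i}\|_2\lesssim b_i^{-d/2}$ and $\|\xi_{t,i}\|_p\lesssim b_i^{-d(1+q)/2}$.

Fix $i$ and $j$, let $w$ be as in Definition 4.1, and put $\beta=(b_ib_j)^{d/2}$. By the Cauchy–Schwarz inequality, $|\operatorname{cov}(\xi_{t,i},\xi_{t,j})|\lesssim\beta^{-1}$. For $t\ne\tau$,
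$$\operatorname{cov}(\xi_{t,i},\xi_{\tau,j})=\iint K_{b_i}(x-z)K_{b_j}(y-z)G(x,y)\,dx\,dy.$$
Since $K\in L^{p_G/(p_G-1)}$, Hölder's inequality bounds the absolute value by a multiple of $\beta^{-2/p_G}\le\beta^{-1+q_{FG}}$. Lemma A.2 bounds it by a multiple of $\beta^{-1-q}|t-\tau|^{-qw}$. Therefore (2.1) yields
$$|\operatorname{cov}(\hat g_i(z),\hat g_j(z))|\lesssim\frac1{\beta T}+\frac{\beta^{-1-q}}T\sum_{k=1}^T\big(\beta^{q+q_{FG}}\wedge k^{-qw}\big)\lesssim\sqrt{V_w(b_i)V_w(b_j)}.$$

Let $\hat g,g,\hat f,f$ be the averages over $i$ of $\hat g_i,g_i,\hat f_i,f_i$, evaluated at $z$. Summing over $i,j$ and using $2\sqrt{xy}\le x+y$, we obtain
$$\operatorname{var}\hat g\lesssim\frac1N\sum_iV_{\mathfrak u}(b_i)+\frac1{N^2}\sum_iV_{\mathfrak v}(b_i).$$
For fixed $N$ we may instead use $\operatorname{var}\hat g\le N^{-1}\sum_i\operatorname{var}\hat g_i(z)$, which does not involve $\mathfrak u$.

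The $g_i$ are bounded by Assumption 4.1(i), so Lemma A.1 and Jensen's inequality give $|\mathbb E\hat g-g|^2\lesssim N^{-1}\sum_ib_i^{2\rho_i}$. Hence $\mathbb E|\hat g-g|^2=O(E_T)$. Replacing $X_{t,i}$ by $1$ and $G$ by $F$ gives $\mathbb E|\hat f-f|^2=O(E_T)$. Now
$$\hat\varphi(z)-\varphi(z)=\frac{(\hat g-g)-\varphi(z)(\hat f-f)}{\hat f}.$$
As $E_T\to0$, the denominator exceeds $\frac12\inf_if_i(z)$ with probability tending to one. This proves the $O_P$ bound. Finally, (4.1) follows from (A.1) with $c=q_{FG}$ and $qw$ in place of $w$. $\square$

### A.3 Proofs: The examples

The preceding proofs do not depend on this section. In both constructions $f$ is a smooth compactly supported density equal to one on $[-1/4,1/4]$.

**Proof of Proposition 3.4.** For $n\ge1$ put
$$b_n=4^{-n^3},\qquad L_n=b_n^{-2/\mathfrak v},\qquad h_n=\mathbf 1_{(b_n/4,\,b_n/2]}-\mathbf 1_{(b_n/2,\,3b_n/4]}.$$
The $h_n$ have integral zero and disjoint supports in $[0,1/4]$.

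Let $\{S^{(n)}_t\}_t$, $n\ge1$, be independent stationary sequences of symmetric signs with $\mathbb ES_0^{(n)}S_k^{(n)}=(1+k/L_n)^{-\mathfrak v}$ for $k\ge0$. To obtain such a sequence, draw $\Gamma$ from the gamma law with shape $\mathfrak v$ and scale one. Then run the stationary symmetric two-state Markov chain with one-step correlation $e^{-\Gamma/L_n}$.

Given all the signs, let the $Z_t$ be independent with densities $f+\sum_nn^{-1}S_t^{(n)}h_n$. Then $\{Z_t\}$ is stationary with marginal density $f$, and
$$F_k=\sum_nn^{-2}(1+k/L_n)^{-\mathfrak v}\,h_n\otimes h_n.$$
Thus $|F_k|\le\mathbf 1_{[0,1]^2}$, and Assumption 3.1 holds for every $p_F$. Also
$$\alpha(Z_0,Z_k)\le\|F_k\|_1\le\sum_nn^{-2}(L_n/k)^{\mathfrak v}b_n^2\lesssim k^{-\mathfrak v}.$$

Take $b=b_n$, so that $T\ge L_n^3$ and $\log T$ has order $n^3$. The integral $\int K_bh_m$ equals $1/4$ if $m=n$ and zero otherwise. Hence for $k\ge1$,
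$$\operatorname{cov}(K_b(Z_0),K_b(Z_k))=\frac{(1+k/L_n)^{-\mathfrak v}}{16n^2}>0.$$
Keeping only the lags between $L_n$ and $T/2$, we find
$$\operatorname{var}\hat f(0)\gtrsim\frac{L_n^{\mathfrak v}}{n^2T}\sum_{L_n\le k\le T/2}k^{-\mathfrak v}\gtrsim\frac{L_n^{\mathfrak v\wedge1}R_T(\mathfrak v)}{n^2}.$$
Here we used that the sum has order $T^{1-\mathfrak v}$, $\log T$ or $L_n^{1-\mathfrak v}$ for $\mathfrak v<1$, $\mathfrak v=1$ or $\mathfrak v>1$, respectively. Since $L_n^{\mathfrak v\wedge1}=b^{-2/(\mathfrak v\vee1)}$, the result follows. $\square$

**Proof of Proposition 4.2.** *Construction.* Let $m$ run through the powers of two. Put $b_m=2^{-6m}$ and $D_m=\{9m+1,\dots,11m\}$; these sets are disjoint. For $j\in D_m$ let $\lambda_j=(4^jb_m/m)^{1/4}$, and let $e_j$ be the uniform density on $I_m=(b_m/4,b_m/2]$.

Independently for each level $j\in\bigcup_mD_m$, divide $\mathbb Z$ into blocks of length $2^j$ with a uniform random offset. Each block independently receives a symmetric sign and is declared active with probability $4^{-j}$. Let $J_t$ be the highest level at which the block containing $t$ is active, which is almost surely finite, and let $\varepsilon_t$ be the sign of that block. Put $J_t=\varepsilon_t=0$ if there is no such level, and set $\lambda_0=0$.

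Let $\pi_j=P(J_0=j)$, so that $\pi_j\le4^{-j}$. On $I_m$ we have $\sum_{j>0}\pi_je_j\le\frac43b_m^2<1$. Hence $e_0=(f-\sum_{j>0}\pi_je_j)/\pi_0$ is a bounded density. Given the blocks, their signs and their activity, draw the $Z_t$ independently from $e_{J_t}$. Put $X_t=\lambda_{J_t}\varepsilon_t+\eta_t$, with independent standard normal noise $\eta_t$. The series is stationary, $Z_t$ has density $f$, and $\varphi=0$ by symmetry.

*The assumptions.* For $x\in I_m$,
$$\mathbb E[X_0^4\,e_{J_0}(x)]\lesssim1+b_m^{-1}\sum_{j\in D_m}4^{-j}\lambda_j^4\lesssim1,$$
$$\mathbb E[(1+X_0^2)\,e_{J_0}(x)^2]\lesssim1+b_m^{-2}\sum_{j\in D_m}4^{-j}(1+\lambda_j^2)\lesssim1.$$
Outside $\bigcup_mI_m$ only $e_0$ contributes, so both bounds hold for all $x$. The first is Assumption 4.1(i). By the second and the Cauchy–Schwarz inequality, the functions $\mathbb E[e_{J_0}(x)e_{J_k}(y)]$ and $\mathbb E[X_0X_ke_{J_0}(x)e_{J_k}(y)]$ are uniformly bounded. They are $F+f\otimes f$ and $G$, and they vanish outside a fixed compact set. This gives Assumption 4.1(ii).

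Deactivating all levels with $2^j>k$ makes the observations at times $0$ and $k$ independent. It changes each of them with probability at most $\sum_{2^j>k}4^{-j}\lesssim k^{-2}$. So the series is 2-mixing with size $2$.

*The lower bound.* Take $T=2^{33m}$, so that $b=b_m$. Write
$$Tb\,\hat g(0)=S+S',\qquad S=\sum_{t=1}^T\lambda_{J_t}\varepsilon_t\mathbf 1_{J_t\in D_m}.$$
The remainder $S'$ does not involve the signs at levels in $D_m$. Put
$$\sigma^2=T\sum_{j\in D_m}\lambda_j^22^{-j}=2T\sqrt{mb}.$$
If $j\in D_m$ and $|t-\tau|\le2^{j-1}$, then with probability at least $4^{-j-1}$ the times $t,\tau$ share a block of level $j$ and $J_t=J_\tau=j$. Distinct blocks have independent signs, so $\mathbb ES^2\gtrsim\sigma^2$.

Let $M_j$ be the number of active blocks of level $j$ that meet $[1,T]$. It is stochastically dominated by a binomial variable with parameters $T2^{-j}+1$ and $4^{-j}$. For $j\in D_m$ we have $T8^{-j}\ge1$, and therefore $\|M_j\|_2\lesssim T8^{-j}$. Averaging first over the signs and then using Minkowski's inequality gives
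$$\mathbb ES^4\le3\,\mathbb E\Big(\sum_{j\in D_m}\lambda_j^24^jM_j\Big)^2\lesssim\sigma^4.$$

By the Paley–Zygmund inequality, $P(S^2\ge\frac12\mathbb ES^2)\ge(\mathbb ES^2)^2/(4\mathbb ES^4)\gtrsim1$. Since $(S,S')$ and $(-S,S')$ have the same law, the event $(S+S')^2\ge\frac12\mathbb ES^2$ has at least half this probability. On that event
$$\hat g(0)^2\gtrsim\frac{\sigma^2}{(Tb)^2}=2\sqrt m\,T^{-8/11}.$$
Finally, $m$ has order $\log T$, and $\hat f(0)\to1$ in probability by Theorem 3.2. $\square$
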